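# A Short Proof of the Guarantee for Pessimistic Dual Iteration via Variable Splitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Offline constrained multi-objective reinforcement learning asks for a policy, learned from a fixed dataset, whose vector of expected costs minimizes a convex preference function within a convex target set. Wu, Zhang, Yang and Wang (2021) introduced Pessimistic Dual Iteration (PEDI) for this problem and bounded its suboptimality and constraint violation for an arbitrary dataset. We give a short, self-contained proof of their main theorem by splitting the value vector into three copies. Adding the optimality conditions of the copies bounds the suboptimality, and one separating hyperplane then bounds the violation. The proof needs no conjugate duality, no decomposition of the value function, and no estimate of the distance to the feasible set. It gives explicit constants and uses the angle condition on the target set at only one point.

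## 1 Introduction

In a constrained multi-objective Markov decision process (CMOMDP), each policy has a vector of expected cumulative costs. The learner minimizes a preference function $g$ of this vector, which must lie in a target set $\mathcal W^*$. In the offline setting the learner cannot explore, so its guarantee depends on what the data reveal. The main theorem of Wu et al. (2021, Theorem 1) shows that, apart from an optimization error, PEDI pays only for the uncertainty along the trajectories of an optimal policy.

The existing proof has three parts: (i) a decomposition of the value function through model evaluation errors, (ii) conjugate representations of the objective and the constraint, followed by a regret theorem, and (iii) a geometric comparison between the distances to the target set and to its achievable part. Each part imports a result from another paper. This raises a question:

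*How much of this machinery does the guarantee need?*

We show that little of it is needed. Writing $\mathcal V$ for the set of achievable values, we view the problem as

$$
\min\; g(y)\quad\text{over } v\in\mathcal V,\ x\in\mathcal W^*,\ y\in\mathbb R^D,\qquad\text{subject to } v=x,\ v=y. \tag{1}
$$

Each iteration of PEDI already computes one candidate for each of $v,x,y$. The existing proof treats the last two only as subgradients. We keep them and average them: the average of the $x$'s certifies near-feasibility, and the average of the $y$'s certifies near-optimality. The same splitting reduces the geometric part to separating a convex set from the origin. The complete proof is in Appendix A.

### 1.1 Related work

**Convex objectives and constraints in RL.** The closest works are Wu et al. (2021), to whom the algorithm and theorem are due, and Yu et al. (2021), who introduced the angle condition and analyzed such dual updates in the online setting. Fenchel duality combined with online learning also underlies Zahavy et al. (2021), Miryoosefi and Jin (2021), and Li et al. (2023). These three works treat other settings, and we know of no second proof of the guarantee for PEDI.

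**Pessimism.** The two-sided bound on the Bellman error in our Lemma 1 comes from Jin et al. (2021) and was carried over to vector costs by Wu et al. (2021). Summing Bellman errors along a trajectory is standard. It also underlies the value difference lemma of Cai et al. (2020).

**Dual subgradient methods.** Recovering primal solutions by averaging is classical (Larsson et al., 1999; Nedić and Ozdaglar, 2009). So is introducing an auxiliary copy of a time-averaged variable (see, e.g., Supittayapornpong et al., 2016). Our Lemma 2 is the linear case of the computation of Zinkevich (2003), used to control a norm in the manner of Abernethy et al. (2011). Our Lemma 3 recovers the inequality of Yu et al. (2021, Lemma 16) by the textbook separation argument for Fritz John multipliers. Our contribution is to show that these elementary devices, applied to (1), prove the whole theorem.

## 2 Preliminaries

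This section fixes the model and the assumptions. Our formulation of the setting, algorithm and theorem follows Appendices B and H of Wu et al. (2021).

We write $\|\cdot\|$ for the Euclidean norm, $\Pi$ for the projection onto the closed unit ball, and $\mathbf 1$ for the all-ones vector. Inequalities, minima and positive parts of vectors are coordinatewise. A bar denotes an average over iterations, as in $\bar z=K^{-1}\sum_{k=1}^K z^k$.

### 2.1 Constrained multi-objective MDPs

An episodic CMOMDP has measurable state and action spaces $\mathcal S$ and $\mathcal A$, a horizon $H$, an initial state $\underline s$, transition densities $\mathcal P_h(s'\mid s,a)$ with respect to a base measure, and expected costs $c_h:\mathcal S\times\mathcal A\to[0,1]^D$. We write $\mathbb P_hf(s,a)=\int f(s')\mathcal P_h(s'\mid s,a)\,ds'$. The value of a policy $\pi$ is

$$
v^\pi=\mathbb E_\pi\Big[\sum_{h=1}^H c_h(s_h,a_h)\Big]\in[0,H]^D .
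$$

Here $\mathbb E_\pi$ refers to a trajectory of $\pi$ in the true model, started at $\underline s$. Policies may be mixed by drawing one at the start of the episode, so the set $\mathcal V$ of all values is convex.

The target set $\mathcal W^*\subseteq[0,H]^D$ is closed and convex. The preference function $g:\mathbb R^D\to\mathbb R$ is convex and 1-Lipschitz, and it is coordinatewise nondecreasing on $[0,H]^D$. If $g$ is given only on this cube, extend it by $y\mapsto\min_{z\in[0,H]^D}\{g(z)+\|y-z\|\}$.

Let $\pi^*$ be an optimal policy, so that $v^*=v^{\pi^*}$ minimizes $g$ on $\mathcal V\cap\mathcal W^*$. Performance is measured by

$$
\mathrm{SubOpt}(\pi)=g(v^\pi)-g(v^*),\qquad \mathrm{Violation}(\pi)=\operatorname{dist}(v^\pi,\mathcal W^*).
$$

A vector $n$ is an *outward normal* of a convex set at one of its points $w$ if $n\cdot(z-w)\le0$ for every $z$ in the set.

**Assumption 1 (Target set).** *The set $\mathcal W^*$ is a lower set: if $0\le w'\le w$ and $w\in\mathcal W^*$, then $w'\in\mathcal W^*$. Moreover, there is $\gamma_{\max}\in(0,\pi)$ such that, at every point of $\mathcal V\cap\mathcal W^*$, all outward normals $m$ of $\mathcal W^*$ and $n$ of $\mathcal V$ satisfy*

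$$
m\cdot n\ge\|m\|\,\|n\|\cos\gamma_{\max}. \tag{2}
$$

Condition (2) is the nonsingular intersection condition: where the two boundaries meet, their normals make an angle of at most $\gamma_{\max}$.

### 2.2 Uncertainty quantifiers

The dataset enters only through estimates $\widehat{\mathcal P}_h$ and $\widehat c_h$ and bounds on their errors.

**Definition 1 ($\xi$-uncertainty quantifier).** *Data-dependent functions $\{(\Gamma_h^{\mathcal P},\Gamma_h^c)\}_{h=1}^H$ form a $\xi$-uncertainty quantifier if the event*

$$
\mathcal E=\big\{|\widehat{\mathcal P}_h-\mathcal P_h|\le\Gamma_h^{\mathcal P}\ \text{ and }\ |\widehat c_h-c_h|\le\Gamma_h^c\ \text{ pointwise and coordinatewise, for all } h\big\}
$$

*has probability at least $1-\xi$.*

Let $\Gamma_h(s,a)$ be any upper bound on $(H-h)\int\Gamma_h^{\mathcal P}(s,a,s')\,ds'$, for example $H$ times the integral. Define $\widehat{\mathbb P}_h$ from $\widehat{\mathcal P}_h$ as $\mathbb P_h$ is defined from $\mathcal P_h$. On $\mathcal E$,

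$$
|\widehat{\mathbb P}_hf-\mathbb P_hf|\le\Gamma_h\qquad\text{for every measurable } f:\mathcal S\to[0,H-h]. \tag{3}
$$

This is the only property of $\Gamma_h$ that we use.

## 3 Pessimistic dual iteration

This section recalls PEDI, which alternates pessimistic planning with projected dual steps. As usual, the greedy policy is assumed to exist and to be measurable.

**Algorithm 1** Pessimistic planning in direction $\theta\in\mathbb R^D$

Set $V_{H+1}=0$. For $h=H,\dots,1$:

1. Set $Q_h=\min\{\widehat c_h+\widehat{\mathbb P}_hV_{h+1}+\Gamma_h\mathbf 1+\Gamma_h^c,\ (H-h+1)\mathbf 1\}_+$.
2. Choose $\pi_h(\cdot\mid s)$ supported on $\arg\min_a\theta\cdot Q_h(s,a)$.
3. Set $V_h(s)=\mathbb E_{a\sim\pi_h(\cdot\mid s)}[Q_h(s,a)]$.

Return $\pi$ and $V_1(\underline s)$.

Let $L=H\sqrt D$ be the diameter of $[0,H]^D$. Take either $\tau_k=1/(L\sqrt k)$ for all $k$, or $\tau_k=1/(L\sqrt K)$ for all $k$. We allow arbitrary scales $p,q>0$ in the two dual steps.

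**Algorithm 2** PEDI with penalty $\rho$

Choose any $\alpha^1,\beta^1$ in the unit ball. For $k=1,\dots,K$:

1. Let $(\pi^k,v^k)$ be the output of Algorithm 1 for $\theta^k=\rho\alpha^k+\beta^k$.
2. Choose $x^k\in\arg\max_{x\in\mathcal W^*}\alpha^k\cdot x$ and $y^k\in\arg\max_{y\in[0,H]^D}\{\beta^k\cdot y-g(y)\}$.
3. Set $\alpha^{k+1}=\Pi\big(\alpha^k+p\tau_k(v^k-x^k)\big)$ and $\beta^{k+1}=\Pi\big(\beta^k+q\tau_k(v^k-y^k)\big)$.

Return the uniform mixture $\widehat\pi$ of $\pi^1,\dots,\pi^K$.

In the language of Wu et al. (2021), $y^k$ is a subgradient at $\beta^k$ of the conjugate $g^*$. The conjugate is taken over the cube, which makes it $H\sqrt D$-Lipschitz as their proof requires.

## 4 Theoretical results

This section states the theorem and then compares its two proofs.

### 4.1 Guarantee for general CMOMDPs

**Theorem 1 (Wu et al., 2021, with explicit constants).** *Let Assumption 1 hold, let $\{(\Gamma_h^{\mathcal P},\Gamma_h^c)\}_{h=1}^H$ be a $\xi$-uncertainty quantifier, and set $\rho=2/\sin\gamma_{\max}$. On $\mathcal E$, and hence with probability at least $1-\xi$, the output of Algorithm 2 satisfies*

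$$
\mathrm{SubOpt}(\widehat\pi)\le\epsilon_K+\mathrm{IntUncert},\qquad
\mathrm{Violation}(\widehat\pi)\le\frac2\rho\big(\epsilon_K+\mathrm{IntUncert}\big),
$$

*where*

$$
\mathrm{IntUncert}=2(1+\rho)\sqrt D\sum_{h=1}^H\mathbb E_{\pi^*}\big[\Gamma_h(s_h,a_h)+\|\Gamma_h^c(s_h,a_h)\|_\infty\big],
$$

$$
\epsilon_K=C(1+\rho)\sqrt{\frac{DH^2}{K}},\qquad C=\frac{\rho\,(p+2/p)+(q+2/q)}{1+\rho}.
$$

*In particular, $C=3$ when $p=q=1$.*

*Proof of Theorem 1.* The proof is given in Appendix A. $\square$

**Remark 1 (Step lengths).** Put $G=2(1+\rho)H\sqrt D$. The regret theorem invoked by Wu et al. (2021) prescribes the step $2/(G\sqrt k)$. For the dual gradient $(\rho(v^k-x^k),\,v^k-y^k)$, this means $(p,q)=(\rho,1)/(1+\rho)$, and Theorem 1 gives $C\le5$.

Their Appendix H.2 prints the step $2G^{-1}\sqrt{D/k}$, which is $\sqrt D$ times larger. Theorem 1 covers this step too, with $C\le\sqrt D+4/\sqrt D$. Appendix B shows that the order $\sqrt D$ is then unavoidable, so it is not a loss in our argument.

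**Remark 2 (The angle matters only at the optimum).** The proof uses (2) only at $v^*$. This can be a much weaker requirement. For small $\delta>0$, take $H=1$, $g(v)=v_1$ and $\mathcal W^*=[0,1]\times[0,\frac12]$, and let $\mathcal V$ be the segment from $(\frac14,\frac12-\delta)$ to $(\frac34,\frac12+\delta)$. Then $v^*$ is interior to $\mathcal W^*$, so the conclusion holds with $\rho=2$.

However, the other endpoint is at distance $\delta$ from $\mathcal W^*$ and at least $1/4$ from $\mathcal V\cap\mathcal W^*$. Any comparison of these two distances therefore loses a factor of at least $1/(4\delta)$.

### 4.2 Comparison with the earlier proof

| Task | Wu et al. (2021), in their numbering | This paper |
|---|---|---|
| Planning | Lemmas 1, 2, 3 and 7, and an imported value difference identity (Lemma 6) | One two-sided inequality, summed along two trajectories |
| Dual steps | Conjugate representations of $g$ and of the distance, Lipschitz continuity of $g^*$, and an imported regret theorem (Theorem 5) | A sum of three optimality conditions, and one telescoping estimate for vectors |
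| Violation | An imported inequality (Lemma 4), which rests on bounding the distance to $\mathcal V\cap\mathcal W^*$ | One separating hyperplane, with no projection onto $\mathcal V\cap\mathcal W^*$ |

Both proofs use the two-sided Bellman bound. Both also use the expansion of a squared distance, which in the earlier proof sits inside the regret theorem. Everything in the last column is proved in Appendix A, and the only theorem cited there is the separation of a point from a convex set.

## 5 Conclusion

The guarantee for PEDI follows directly from the split problem (1), with explicit constants and with the angle condition needed only at the optimum. Theorem 1 accepts any uncertainty quantifier, including the one that Wu et al. (2021) construct for linear kernel CMOMDPs. That construction and their lower bound are separate results, which we do not revisit.

## A Proofs for Section 4

Throughout this section the dataset is fixed and $\mathcal E$ holds. We abbreviate $U=\mathrm{IntUncert}$.

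### A.1 Proof of Theorem 1

*Proof of Theorem 1.* We compare each of the three copies $v^k,x^k,y^k$ with $v^*$. The first comparison comes from the planner.

**Lemma 1 (Planning).** *For every $k$, we have $v^{\pi^k}\le v^k$ and $\theta^k\cdot(v^k-v^*)\le U$.*

*Proof of Lemma 1.* Deferred to Appendix A.2.1. $\square$

The other two comparisons hold because $v^*$ is a candidate in the maximizations defining $x^k$ and $y^k$. Thus

$$
\begin{aligned}
(\rho\alpha^k+\beta^k)\cdot(v^k-v^*)&\le U,\\
\rho\alpha^k\cdot(v^*-x^k)&\le0,\\
g(y^k)-g(v^*)+\beta^k\cdot(v^*-y^k)&\le0 .
\end{aligned}
$$

Their sum is

$$
g(y^k)-g(v^*)+\rho\,\alpha^k\cdot(v^k-x^k)+\beta^k\cdot(v^k-y^k)\le U. \tag{4}
$$

After averaging over $k$, the next lemma replaces both inner products by norms.

**Lemma 2 (Averaged residuals).** *Let $r>0$, $\|u^1\|\le1$, $\|z^k\|\le L$ and $u^{k+1}=\Pi(u^k+r\tau_kz^k)$. Then*

$$
\|\bar z\|\le\frac1K\sum_{k=1}^Ku^k\cdot z^k+\Big(r+\frac2r\Big)\frac{L}{\sqrt K}.
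$$

*Proof of Lemma 2.* Deferred to Appendix A.2.2. $\square$

The points $v^k,x^k,y^k$ lie in $[0,H]^D$, so Lemma 2 applies to both dual updates. Averaging (4) and using the convexity of $g$ gives

$$
g(\bar y)+\|\bar v-\bar y\|-g(v^*)+\rho\,\|\bar v-\bar x\|\le\epsilon_K+U. \tag{5}
$$

By Lemma 1, $0\le v^{\widehat\pi}\le\bar v$. Since $g$ is nondecreasing and 1-Lipschitz,

$$
g(v^{\widehat\pi})\le g(\bar v)\le g(\bar y)+\|\bar v-\bar y\|.
$$

Since $\mathcal W^*$ is a convex lower set, it contains $\bar x$ and hence $\min\{v^{\widehat\pi},\bar x\}$. Therefore

$$
\operatorname{dist}(v^{\widehat\pi},\mathcal W^*)\le\|(v^{\widehat\pi}-\bar x)_+\|\le\|\bar v-\bar x\|.
$$

Substituting these two bounds into (5) yields

$$
\mathrm{SubOpt}(\widehat\pi)+\rho\,\mathrm{Violation}(\widehat\pi)\le\epsilon_K+U. \tag{6}
$$

The violation is nonnegative, so the first claim follows. For the second, we limit how much a policy can gain by violating the constraint.

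**Lemma 3 (Gain from infeasibility).** *Every $v\in\mathcal V$ satisfies $g(v)-g(v^*)\ge-\frac\rho2\operatorname{dist}(v,\mathcal W^*)$.*

*Proof of Lemma 3.* Deferred to Appendix A.2.3. $\square$

By Lemma 3 with $v=v^{\widehat\pi}$, the left side of (6) is at least $\frac\rho2\mathrm{Violation}(\widehat\pi)$. This proves the second claim. $\square$

### A.2 Supporting lemmas and proofs

#### A.2.1 Proof of Lemma 1

*Proof of Lemma 1.* Let $Q_h,V_h$ be computed by Algorithm 1 for $\theta=\theta^k$. Put $T_h=c_h+\mathbb P_hV_{h+1}$ and $B_h=\Gamma_h+\|\Gamma_h^c\|_\infty$. Then

$$
T_h\le Q_h\le T_h+2B_h\mathbf 1. \tag{7}
$$

Indeed, $V_{h+1}$ takes values in $[0,H-h]^D$, so Definition 1 and (3) give both bounds before truncation. Truncation preserves them because $T_h$ takes values in $[0,H-h+1]^D$.

Along a trajectory of $\pi^k$, the lower bound in (7) gives

$$
\mathbb E_{\pi^k}[V_h(s_h)]=\mathbb E_{\pi^k}[Q_h(s_h,a_h)]\ge\mathbb E_{\pi^k}\big[c_h(s_h,a_h)+V_{h+1}(s_{h+1})\big].
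$$

Greediness and (7) give $\theta\cdot V_h(s)\le\theta\cdot Q_h(s,a)\le\theta\cdot T_h(s,a)+2\|\theta\|_1B_h(s,a)$ for every action $a$, whatever the signs of the coordinates of $\theta$. So along a trajectory of $\pi^*$,

$$
\mathbb E_{\pi^*}[\theta\cdot V_h(s_h)]\le\mathbb E_{\pi^*}\big[\theta\cdot c_h(s_h,a_h)+\theta\cdot V_{h+1}(s_{h+1})+2\|\theta\|_1B_h(s_h,a_h)\big].
$$

Sum each of the last two displays over $h$. Both claims follow from $V_1(\underline s)=v^k$, $V_{H+1}=0$ and $\|\theta\|_1\le(1+\rho)\sqrt D$. $\square$

#### A.2.2 Proof of Lemma 2

*Proof of Lemma 2.* Choose a unit vector $u$ with $u\cdot\bar z=\|\bar z\|$. Put $\Phi_k=4-\|u^k-u\|^2\in[0,4]$ and $\eta_k=r\tau_k$, with the convention $1/\eta_0=0$. Projection onto the ball does not increase the distance to $u$, so $\|u^{k+1}-u\|^2\le\|u^k-u+\eta_kz^k\|^2$. Expanding the square and using $1/\eta_k\ge1/\eta_{k-1}$, we get

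$$
2(u-u^k)\cdot z^k\le\frac{\Phi_{k+1}-\Phi_k}{\eta_k}+\eta_kL^2\le\frac{\Phi_{k+1}}{\eta_k}-\frac{\Phi_k}{\eta_{k-1}}+\eta_kL^2 .
$$

For either schedule, the right side sums to at most $4/\eta_K+L^2\sum_{k=1}^K\eta_k\le(4/r+2r)L\sqrt K$. Dividing by $2K$ proves the lemma. $\square$

#### A.2.3 Proof of Lemma 3

*Proof of Lemma 3.* A nonempty convex subset of a Euclidean space that omits the origin lies in a half-space $\{z:\ell\cdot z\ge0\}$ with $\ell\ne0$. No closedness is required (Rockafellar, 1970, Theorem 11.3). We apply this to the convex set

$$
\big\{(v-x,\ v-y,\ t):\ v\in\mathcal V,\ x\in\mathcal W^*,\ y\in\mathbb R^D,\ t>g(y)-g(v^*)\big\},
$$

which omits the origin because $v^*$ minimizes $g$ on $\mathcal V\cap\mathcal W^*$. Write $\ell=(\alpha,\beta,\mu)$. Letting $t\to\infty$ shows that $\mu\ge0$. Letting $t\downarrow g(y)-g(v^*)$ gives

$$
\alpha\cdot(v-x)+\beta\cdot(v-y)+\mu\big(g(y)-g(v^*)\big)\ge0\qquad(v\in\mathcal V,\ x\in\mathcal W^*,\ y\in\mathbb R^D). \tag{8}
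$$

Now set two of the three copies equal to $v^*$.

- Taking $v=y=v^*$ shows that $\alpha$ is an outward normal of $\mathcal W^*$ at $v^*$.
- Taking $x=y=v^*$ shows that $n=-(\alpha+\beta)$ is an outward normal of $\mathcal V$ at $v^*$.
- Taking $v=x=v^*$ and $y=v^*+\beta$ gives $\|\beta\|^2\le\mu\|\beta\|$, since $g$ is 1-Lipschitz. Hence $\|\beta\|\le\mu$.

By (2) at $v^*$,

$$
\mu^2\ge\|\beta\|^2=\|\alpha+n\|^2\ge\|\alpha\|^2\sin^2\gamma_{\max}+\big(\|n\|+\|\alpha\|\cos\gamma_{\max}\big)^2 .
$$

Thus $\|\alpha\|\le\mu/\sin\gamma_{\max}=\mu\rho/2$. Moreover $\mu>0$, since $\mu=0$ would force $\ell=0$. Finally, in (8) take $y=v$ and let $x$ be the point of $\mathcal W^*$ nearest to $v$. Then

$$
\mu\big(g(v)-g(v^*)\big)\ge-\|\alpha\|\,\|v-x\|\ge-\frac{\mu\rho}{2}\operatorname{dist}(v,\mathcal W^*).
$$

Dividing by $\mu$ proves the lemma. $\square$

## B Explanation of the step length

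This section justifies the last claim of Remark 1 and is not used in the proof of Theorem 1. We show that, with the step $2G^{-1}\sqrt{D/k}$ or $2G^{-1}\sqrt{D/K}$ and arbitrary initialization, the constant $C$ must grow like $\sqrt D$.

Let $K$ be even, $D=81K$, $H=1$ and $e=\mathbf 1/\sqrt D$. Take one state and two actions with costs $\frac13\mathbf 1$ and $\frac23\mathbf 1$. Let the estimates be exact and the quantifiers zero, so that $\mathrm{IntUncert}=0$. Set $\mathcal W^*=[0,1]^D$ and $g(v)=e\cdot v/2$.

Since $\mathcal V$ lies in the interior of $\mathcal W^*$, Assumption 1 holds with $\gamma_{\max}=\pi/2$ and $\rho=2$. The step in question gives $q=\sqrt D/3=3\sqrt K$. It gives $p\ge q$, whether or not the factor $\rho$ is included in the gradient for $\alpha$.

If $\alpha^k=\beta^k=e$, then $v^k=\frac13\mathbf 1$ and $x^k=y^k=\mathbf 1$. If $\alpha^k=\beta^k=-e$, then $v^k=\frac23\mathbf 1$ and $x^k=y^k=0$. In both cases each dual step points opposite to the current iterate and has length at least $q\tau_k\cdot\frac23\sqrt D\ge2$. Starting from $\alpha^1=\beta^1=e$, the iterates therefore alternate between $e$ and $-e$.

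It follows that $v^{\widehat\pi}=\frac12\mathbf 1$, whereas $v^*=\frac13\mathbf 1$, so $\mathrm{SubOpt}(\widehat\pi)=\sqrt D/12$. Since $C(1+\rho)\sqrt{DH^2/K}=27C$, the suboptimality bound requires $C\ge\sqrt D/324$.
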